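# First-Order Probabilistic Inference Independent of Population Size: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order variable elimination, as formalized by de Salvo Braz, Roth and Amir, aims to answer queries in a number of steps that does not depend on the population size $n$. We determine exactly which model structures allow this. We consider function-free parfactors with Boolean predicates, equality constraints, arbitrary tables and a prior on each predicate. The only obstruction is a decidable pattern that we call a *crossing*.

Without a crossing, a constant number of additions, multiplications and powerings suffices. With one, every arithmetic program needs $\Omega(\sqrt{\log n})$ additions and subtractions, even if multiplication, division and real constants are free. Moreover, every structure with a crossing can be split on finitely many constants into a fixed model whose partition function is #P-hard to evaluate over finite fields, with $n$ in binary. Under the Exponential Time Hypothesis, this evaluation needs time $n^{\Omega(1/(\log\log n)^3)}$. These two hardness results already hold for the single parfactor $\phi(\mathsf p(X),\mathsf q(Y))$.

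## 1 Introduction

A model of an epidemic may concern a million people and still fit in four lines, because it says the same thing about nearly all of them. One would like the number of inference steps to depend on the four lines and not on the million people.

Poole [Poo03] proposed to achieve this by eliminating whole families of random variables at once. De Salvo Braz, Roth and Amir [SRA] formalized the proposal. Their Theorem 3.4 eliminates a family by one small summation and one powering, and their Theorem 3.3 is meant to show that such a step is always available. This guarantee does not hold for all models (see Section 2.2). The same authors later added counting elimination [SAR05], whose cost is polynomial in the population size $n$.

Later work has mostly taken polynomial cost as its goal. It has been achieved for all models with two logical variables [VdB11, TFV+12], also with existential and counting quantifiers [VMD14, Kuz21]. Recent work lowers the degree of the polynomial [ZWWK26]. Several operators keep the original constant or logarithmic cost when they apply, namely partial inversion [SAR06], group inversion [TFV+12] and lifted aggregation [KP09]. On the negative side, some specially constructed models with three or more logical variables are intractable under complexity assumptions [BVGS15, Jae15].

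These results do not say when the dependence on $n$ can be removed. Consider the single parfactor $\phi(\mathsf p(X),\mathsf q(Y))$. Counting elimination evaluates it through a sum of the form

$$\sum_{k=0}^n\binom nk a^k(1+bw^k)^n. \tag{1}$$

A better operator might give a closed form for (1), or evaluate it in $O(\log n)$ steps as repeated squaring does for $(1+a)^n$. None of the lower bounds above applies to this sum.

This paper makes three contributions, stated precisely in Theorem 3.1.

1. We prove the guarantee sought in [SRA] for all structures without a crossing, with any number of logical variables.
2. We prove unconditionally that no arithmetic operators extend it to any other structure with priors.
3. We show that every such other structure, after splitting, has a partition function that is #P-hard over finite fields when $n$ is in binary. Consequently it has no division-free integer programs of polylogarithmic length unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. For (1), the lower bound we obtain under the Exponential Time Hypothesis (ETH) matches counting elimination up to a factor $O((\log\log n)^3)$ in the exponent.

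The algorithm rests on the ideas of partial and group inversion. Crossings are modeled on the *inversions* of Dalvi and Suciu [DS07], a term we avoid because it means something else here. Amarilli, Bourhis and Senellart [ABS16] related inversion-free queries to bounded tree-depth. In those database results each ground atom has its own probability, so a hard instance can be written directly into the data. Here the model is fixed, there is no evidence, and the input is $n$ and three weights. To our knowledge the two lower bounds, and hence the classification, are new.

## 2 Examples and motivation

### 2.1 When the population size does not matter

Take $\phi(\mathsf c(X),\mathsf r(X,Y,W),\mathsf r(X,W,Y))$ with $X,Y,W$ distinct. The atoms with different first arguments are independent. Once $\mathsf c(i)$ is fixed, so are the pairs $\{\mathsf r(i,j,k),\mathsf r(i,k,j)\}$. Summing over the atoms that occur gives

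$$\Big(\sum_c\Big(\sum_{s,t}\phi(c,s,t)\,\phi(c,t,s)\Big)^{\binom{n-1}2}\Big)^n.$$

The population size appears only in exponents. This happens because the groups of atoms tied to different individuals are nested.

### 2.2 Why elimination can get stuck

In $\phi(\mathsf p(X),\mathsf q(Y))$ neither atom contains both logical variables, so neither satisfies Condition 2.1 of [SRA]. The two atoms together contain both, but their $n^2$ groundings overlap. Treating those as independent would give $4^{n^2}$ for $\phi\equiv1$, whereas the true sum is $4^n$.

The same obstruction can be spread over several parfactors. The parfactors $\phi_1(\mathsf p(X),\mathsf r(X,Y))$ and $\phi_2(\mathsf r(X,Y),\mathsf r(Y,X))$ are each harmless, but together they create the path

$$\mathsf p(i)\;-\;\mathsf r(i,j)\;-\;\mathsf r(j,i)\;-\;\mathsf p(j).$$

It leads from an atom about $i$ to an atom about $j$ through atoms about both. This is what we call a crossing.

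### 2.3 How a symmetric model can be hard

A division-free identity with integer constants that holds for probabilities holds in every field. So let us work in characteristic $p$, with $n=1+p+p^2+\cdots$, and divide the population into blocks of sizes $1,p,p^2,\dots$. Only assignments that are constant on blocks survive modulo $p$, and blocks $i$ and $j$ interact with weight $w^{p^{i+j}}$. In a suitable field these powers of $w$ can be made to act as independent parameters. The symmetric model then contains a smaller asymmetric one, into which we can write a Boolean formula.

## 3 Formalization

We give the definitions and the main theorem, and then prove its three parts. Supporting lemmas are proved in the appendices.

### 3.1 Basic Definitions

#### 3.1.1 Syntax

There are finitely many disjoint types, typed constants and typed Boolean predicates. Terms are constants or logical variables.

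**Definition 3.1.** As in [SRA], a *parseq* is a nonempty sequence of atoms with a constraint system. The latter consists of a Boolean combination of equalities between terms, and a finite set of logical variables containing all those used. A *parfactor* is a parseq with a table, which has one entry for each tuple of truth values of its atoms.

A *skeleton* is a finite list of parseqs, and a *model* is a skeleton with tables. A skeleton *has priors* if for each predicate it contains an unconstrained one-atom parseq whose logical variables are exactly its pairwise distinct arguments.

Adding priors with constant tables does not change a distribution.

**Definition 3.2.** A *split* replaces a parseq with constraint $C$ by two copies, with constraints $C\wedge C'$ and $C\wedge\neg C'$. The formula $C'$ may use new constants, and each copy gets its own table. A *splitting* of a skeleton is the result of finitely many splits.

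#### 3.1.2 Semantics

A *population* consists of the constants, which name distinct individuals, and of $n_t$ *anonymous* individuals of each type $t$. It has *size $n$* if every $n_t$ equals $n$. A *ground factor* is a parseq with an assignment that satisfies its constraint. The partition function is

$$Z=\sum_x\prod_f\phi_f(x),$$

where $x$ ranges over the $0/1$ assignments to all ground atoms and $f$ over the ground factors. It is an integer polynomial in the table entries. We use $0^0=1$ throughout.

The *ground network* joins two distinct ground atoms if they occur in a common ground factor. We write $\Gamma$ for the ground network with countably infinitely many anonymous individuals of each type. A *permutation* always preserves types and fixes the constants. Permutations are automorphisms of $\Gamma$.

A *program* is a straight-line program whose inputs are the table entries. A *powering* raises a value to a nonnegative integer power and counts as one step.

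#### 3.1.3 Crossings

**Definition 3.3.** A *crossing* consists of distinct anonymous individuals $i,j$ and a path $v_0,\dots,v_\ell$ in $\Gamma$, with $\ell\ge1$, such that

- $v_0$ mentions $i$ but not $j$;
- $v_\ell$ mentions $j$ but not $i$;
- every other $v_k$ mentions both.

It is decidable whether a skeleton has a crossing. Fix $i$ and $j$, of which only the types matter. The permutations fixing both have finitely many orbits on atoms and on ground factors, and these orbits are given by equality patterns. A walk in the finite quotient of $\Gamma$ lifts to $\Gamma$ one edge at a time. So the question is one of reachability in the quotient.

### 3.2 The dichotomy

For a prime $p$ let $\mathbb K_p=\mathbb F_p[\theta]/(\theta^p-\theta-1)$. This is the Artin–Schreier field with $p^p$ elements. We write its elements in the basis $1,\theta,\dots,\theta^{p-1}$.

By [IPZ01], ETH implies that for some $\delta>0$ no algorithm decides 3-SAT with $m$ clauses in time $O(2^{\delta m})$. By *non-uniform ETH* we mean the same statement for Boolean circuit size.

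**Theorem 3.1.** *Let $S$ be a fixed skeleton with priors.*

**(a)** *If $S$ has no crossing, its ground networks have bounded treewidth. One can construct a single program of additions, multiplications and powerings that computes $Z$ for all tables and all populations. Only its exponents depend on the population, and each is a product of falling factorials of shifted population sizes, divided by a constant. The same holds for every splitting of $S$. Two such programs and one division answer any fixed ground query, given fixed ground evidence of positive probability.*

**(b)** *If $S$ has a crossing, its ground network for size $n$ has treewidth $\Omega(n)$. It contains an atom $u$ such that every program computing $Z$ or $P(u=0)$, as a rational function of the table entries, uses $\Omega(\sqrt{\log n})$ additions and subtractions. The program may depend on $n$ and may use any number of multiplications, divisions, powerings and real constants.*

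**(c)** *If $S$ has a crossing, some splitting of $S$ carries a model $G$, whose table entries are $0$ or monomials in $a,b,w$, with the following properties for some $c>0$.*

1. *Given a prime $p$ in unary, a size $n$ in binary and $a,b,w\in\mathbb K_p$, computing $Z_G$ is #P-hard under polynomial-time Turing reductions.*
2. *Under ETH, this problem cannot be solved in time $p^{O(1)}\,n^{c/(\log\log n)^3}$.*
3. *Consider programs for the polynomial $Z_G$, one for each $n$, that use $+,-,\times$, powering and arbitrary integer constants. They cannot have length $(\log n)^{O(1)}$ unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. Under non-uniform ETH, their length exceeds $n^{c/(\log\log n)^3}$ for infinitely many $n$.*

With repeated squaring, the program in (a) uses $O(\log n)$ additions and multiplications. Part (c3) applies to ordinary probabilities, because a program of that kind that is correct for all positive weights computes the polynomial $Z_G$.

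### 3.3 First-order variable elimination without crossings

The *support* of a ground atom is the set of anonymous individuals it mentions. The support of a ground factor is the set of those in its assignment.

**Definition 3.4.** An *$i$-region* is a connected component of the subgraph of $\Gamma$ induced on the atoms that mention the anonymous individual $i$. A *region* is an $i$-region for some $i$. The *root* is the set of all atoms. Let $R$ be a region or the root.

- Its *children* are the maximal regions properly contained in it.
- $\mathrm{own}(R)$ is the set of its atoms that lie in no child.
- $\partial R$ is the set of atoms outside $R$ that are adjacent to $R$.
- Its *support* $\mathrm{supp}(R)$ is the intersection of the supports of its atoms.

Two sets of atoms *touch* if they intersect or are joined by an edge. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Suppose there is no crossing, and let $R$ be a region or the root.*

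1. *Regions that touch are nested. The regions form a tree of bounded depth below the root.*
2. *Every atom in $\mathrm{own}(R)\cup\partial R$ has support contained in $\mathrm{supp}(R)$.*
3. *If $R$ is a region, then $\mathrm{own}(R)\ne\emptyset$. A permutation that fixes $\mathrm{supp}(R)$ pointwise maps $R$ to itself.*
4. *Assign each ground factor to the smallest region containing one of its atoms, or to the root if there is none. The atoms of the factors assigned to $R$, and the sets $\partial R'$ for children $R'$ of $R$, lie in $\mathrm{own}(R)\cup\partial R$.*
5. *$\Gamma$ has bounded tree-depth, and all the relations above are computable.*

*Proof of Theorem 3.1(a).* The treewidth bound follows from Lemma 3.2(5).

Regard a finite population as part of the infinite one. Call an atom, factor or region *present* if its support lies in the population. An atom of $\mathrm{own}(R)$ has support exactly $\mathrm{supp}(R)$, so it is present exactly when $R$ is. Present factors are assigned to present regions or to the root, and the parent of a present region is present.

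For present $R$, multiply the present factors assigned to $R$ and its descendants, and sum out the present atoms of $R$. Call the result $m_R$. It is a function of the values on $\partial R$, and $Z=m_{\rm root}$. Distinct children are disjoint, so Lemma 3.2(4) and distributivity give

$$m_R=\sum_{x_{\mathrm{own}(R)}}\ \prod_{f}\phi_f\ \prod_{R'}m_{R'}. \tag{2}$$

Here $f$ ranges over the present factors assigned to $R$, and $R'$ over the present children. By Lemma 3.2(2), both the sum and the table $m_R$ have bounded size. It remains to shorten the products.

Call the factors assigned to $R$ and the children of $R$ its *parts*. The permutations fixing $\mathrm{supp}(R)$ pointwise act on the parts. There are finitely many orbits, since a child is determined by any one of its own atoms, and atoms and factors have finitely many equality patterns.

Two present parts in one orbit are related by such a permutation that also preserves the population. Indeed, by Lemma 3.2(3), the image of a part depends only on the images of the individuals in its support. This permutation fixes every atom of $\mathrm{own}(R)\cup\partial R$. Hence the two parts contribute the same function to (2). Write $\psi_o$ for the contribution of the orbit of $o$.

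Let $c_t$ be the number of individuals of type $t$ in $\mathrm{supp}(R)$, and $s_t$ the number in $\mathrm{supp}(o)\setminus\mathrm{supp}(R)$. Let $\gamma_o$ be the number of permutations of the latter set that map $o$ to itself. Counting injections of that set into the population, we find that the orbit has

$$e_o=\frac1{\gamma_o}\prod_t(n_t-c_t)_{s_t}$$

present members. Here $(y)_s=y(y-1)\cdots(y-s+1)$ if $y\ge s$, and $(y)_s=0$ otherwise. Therefore

$$m_R=\sum_{x_{\mathrm{own}(R)}}\ \prod_{o}\psi_o^{\,e_o}, \tag{3}$$

with one representative $o$ from each orbit.

Apply (3) recursively to the representative children. If $e_o>0$, we may rename the population, fixing $\mathrm{supp}(R)$, so that $o$ is present. If $e_o=0$, the value computed for $\psi_o$ is irrelevant. The recursion has bounded depth and branching, and only the exponents depend on the population. It is effective by Lemma 3.2(5).

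The argument did not use priors. Splitting leaves the edges of $\Gamma$ unchanged and at most names some anonymous individuals, so it creates no crossing. Ground literals are imposed by naming their individuals and adding one-atom parfactors with $0/1$ tables, which creates none either. A conditional probability is a ratio of two such partition functions. ∎

### 3.4 Crossings force additions

We use the following theorem of Risler.

**Theorem 3.3 ([Ris85]).** *There is an absolute constant $C$ with the following property. A nonzero real univariate polynomial that can be computed from its variable and real constants with $s\ge1$ additions and subtractions, and any number of multiplications, has at most $C^{s^2}$ distinct real zeros.*

The zeros will come from matchings. For a finite multigraph $H$ let $M_H(z)=\sum_F z^{|F|}$, where $F$ ranges over the sets of pairwise disjoint non-loop edges. The next lemma belongs to the theory of Heilmann and Lieb [HL72]. Appendix B proves the form we need, using Godsil's path tree [God81].

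**Lemma 3.4.** *If a path with $2h$ vertices starts at $u$, then the rational function $M_H/M_{H-u}$ has at least $h$ distinct real zeros.*

*Proof of Theorem 3.1(b).* Take a crossing, and a ground factor witnessing each of its edges. Keep all individuals of these factors other than $i,j$ fixed. Let $i$ and $j$ range over two disjoint sets of $h=n/2-O(1)$ further individuals. The internal atoms of each copy of the path determine the pair used, so the copies meet only at their ends. The ground network thus contains a subdivision of $K_{h,h}$. It has treewidth at least $h$, and it has a path with $2h$ vertices. Let $u$ be the first vertex of this path.

*Choice of tables.* Let $H$ be the multigraph on the set $V$ of ground atoms that has one edge, possibly a loop, for each ground factor and each unordered pair of its argument positions. Give one prior of each predicate the table $a^x$. Give every other parseq the table $w^{\sum_{k<l}x_kx_l}$. Then

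$$Z=\sum_x\prod_{v\in V}a^{x_v}\prod_{vv'\in E(H)}\big(1+(w-1)x_vx_{v'}\big).$$

Put $a=\alpha/(1-\alpha)$ and $w=1+z/\alpha^2$. Expanding the product over edges gives

$$(1+a)^{-|V|}Z=\sum_{F\subseteq E(H)}z^{|F|}\alpha^{|V(F)|-2|F|},$$

where $V(F)$ is the set of vertices covered by $F$. The exponent of $\alpha$ is at most $0$, with equality exactly for matchings. So the right side tends to $M_H(z)$ as $\alpha\to\infty$. The same calculation applies to the sum restricted to $x_u=0$, with $H-u$ in place of $H$.

Let $f$ be $Z$ or $1/P(u=0)$, and let $g$ be $M_H$ or $M_H/M_{H-u}$ respectively. We have found nonzero scalars $\kappa_\alpha$ such that $\kappa_\alpha f\to g(z)$ whenever $M_{H-u}(z)\neq0$.

*Sign changes.* The function $g$ has $h$ distinct real zeros by Lemma 3.4, and $g(0)=1$. Between consecutive zeros, and after the last, choose a point at which neither matching polynomial vanishes. Choose $\eta>0$ smaller than $g^2$ at all these points. Near each zero choose a point with $g^2<\eta$ and $M_{H-u}\ne0$. Then $g^2-\eta$ alternates in sign along $2h$ points. For a large fixed $\alpha$, so does $\kappa_\alpha^2f^2-\eta$ along the corresponding values of $w$.

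*Counting additions.* Suppose a program computes $f$ or $1/f$ with $s$ additions and subtractions. Carrying numerators and denominators separately, we get a division-free program with $s$ additions and subtractions for polynomials $U_1$ and $U_2\ne0$ with $f=U_1/U_2$.

Our table entries have the form $c_ew^{k_e}$ with real constants $c_e$. After this substitution $U_2$ is a nonzero polynomial in the $c_e$ and $w$, as one sees by setting $w=1$. We can therefore perturb the $c_e$ and the $2h$ points slightly, so that the signs persist and $U_2$ vanishes at none of the points.

Now $\kappa_\alpha^2U_1^2-\eta U_2^2$ is a nonzero polynomial in $w$ with at least $2h-1$ real zeros. It is computed with $s+1$ additions and subtractions. Theorem 3.3 gives $C^{(s+1)^2}\ge2h-1$, so $s=\Omega(\sqrt{\log n})$. ∎

### 3.5 Splitting a model along a crossing

Every crossing yields one of three polynomials. With $P,Q$ ranging over the subsets of an $n$-element set, let

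$$\Phi^{(1)}_n=\sum_{P,Q}a^{|P|}b^{|Q|}w^{|P||Q|},\qquad
\Phi^{(2)}_n=\sum_{P,Q}a^{|P|}b^{|Q|}w^{|P||Q|+|P\setminus Q|},\qquad
\Phi^{(3)}_n=\sum_{P}a^{|P|}w^{|P|^2}.$$

The first is the sum (1).

**Lemma 3.5.** *Let $S$ have priors and a crossing. There are $\nu\in\{1,2,3\}$, a polynomial $e$, and a model $G$ on a splitting of $S$ with entries $0$ or monomials in $a,b,w$, such that $Z_G=2^{e(n)}\Phi^{(\nu)}_n$ for all sizes $n\ge2$.*

*Proof.* Take a shortest crossing $v_0,\dots,v_\ell$, with individuals $i,j$. For $1\le k\le\ell$ choose a ground factor $f_k$ containing $v_{k-1}$ and $v_k$. Name every anonymous individual of these factors except $i$ and $j$. Split all parseqs on all equalities between their variables and between their variables and the constants. The groundings of each nonempty piece then form a single orbit.

Call $(i',j')$ *admissible* if it consists of distinct anonymous individuals with the types of $i$ and $j$. Write $v_k(i',j')$ for the image of $v_k$ under $i\mapsto i'$, $j\mapsto j'$. The factor $f_k$ has support $\{i,j\}$, so its piece has exactly one grounding for each admissible pair. The atom $v_0(i',j')$ depends only on $i'$, and we call its value $x_{i'}$. Likewise $y_{j'}$ denotes the value of $v_\ell(i',j')$.

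Let $t=\lfloor(\ell-1)/2\rfloor$. Start with all tables equal to $1$, and multiply in the following:

- on the piece of $f_k$, for $k\ne t+1$, the indicator that $v_{k-1}$ and $v_k$ have equal values;
- on the piece of $f_{t+1}$, the weight $w$ when $v_t$ and $v_{t+1}$ are both true;
- on the pieces of the priors that contain $v_0$ and $v_\ell$, the weights $a'$ and $b'$ respectively when the atom is true.

We choose $a'$ and $b'$ below. The indicators say exactly that each of the sets

$$X_{i'}=\bigcup_{j'}\{v_k(i',j'):k\le t\},\qquad Y_{j'}=\bigcup_{i'}\{v_k(i',j'):k>t\}$$

is constant, with value $x_{i'}$ or $y_{j'}$. Each admissible pair then contributes $w^{x_{i'}y_{j'}}$.

We claim that two of these sets can meet only if they are $X_{i'}$ and $Y_{i'}$ for one individual $i'$. Suppose $v_k(i',j')=v_{k'}(i'',j'')$. Comparing supports shows that both atoms are ends or both are internal, and it proves the claim for ends. For internal atoms it gives $\{i',j'\}=\{i'',j''\}$. If the ordered pairs agree, then $k=k'$, since the vertices of a path are distinct.

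Otherwise $v_k=\tau v_{k'}$, where $\tau$ transposes $i$ and $j$. Here $k\ne k'$, because $\tau$ moves every atom that mentions $i$. The two walks

$$v_0,\dots,v_k=\tau v_{k'},\tau v_{k'-1},\dots,\tau v_0
\qquad\text{and}\qquad
\tau v_\ell,\dots,\tau v_{k'}=v_k,v_{k+1},\dots,v_\ell$$

both contain crossings. Their lengths are $k+k'$ and $2\ell-k-k'$, so minimality forces $k+k'=\ell$. Thus one index is at most $t$ and the other exceeds $t$. If $k\le t$, the two sets are $X_{i'}$ and $Y_{j''}=Y_{i'}$, and the other case is symmetric. This proves the claim.

By symmetry, $X_{i'}$ meets $Y_{i'}$ either for every $i'$ or for none. Let $P=\{i':x_{i'}=1\}$ and $Q=\{j':y_{j'}=1\}$. There are three cases.

1. The types of $i$ and $j$ differ. Then $P$ and $Q$ are unrestricted, and $P\times Q$ has $|P||Q|$ admissible pairs. Taking $(a',b')=(a,b)$ gives $\Phi^{(1)}_n$.
2. The types agree and the sets are disjoint. Then $P$ and $Q$ are unrestricted, and there are $|P||Q|-|P\cap Q|$ such pairs. Taking $(a',b')=(aw,b)$ gives $\Phi^{(2)}_n$.
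3. The sets meet. Then the only restriction is $P=Q$. Taking $(a',b')=(aw,1)$ gives $\Phi^{(3)}_n$.

Each atom outside the sets $X_{i'}$ and $Y_{j'}$ contributes a factor $2$. The union of these sets consists of finitely many orbits of sizes $n$, $n^2$ or $n(n-1)$, so the number of atoms outside is a polynomial in $n$. ∎

### 3.6 Hardness of the remaining summation

**Definition 3.5.** A *Hankel instance* of order $N$ consists of numbers $a_i,b_j,w_s\in\{-1,0,1\}$, for $0\le i,j<N$ and $0\le s\le2N-2$. Its value is

$$T=\sum_{x,y\in\{0,1\}^N}\prod_ia_i^{x_i}\prod_jb_j^{y_j}\prod_{i,j}w_{i+j}^{x_iy_j}
=\sum_{x\in\{0,1\}^N}\prod_ia_i^{x_i}\prod_j\Big(1+b_j\prod_iw_{i+j}^{x_i}\Big). \tag{4}$$

Appendix C proves that such instances encode formulas with little loss in size.

**Lemma 3.6.** *From a 3-CNF formula $\varphi$ with $m\ge2$ clauses and no unused variables, one can compute in polynomial time an integer $r$ and a Hankel instance with $T=2^r\,\#\mathrm{SAT}(\varphi)$. Its order $N$ is a power of $3$, depends only on $m$, and satisfies $3m\le N=O(m\log^2m)$.*

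The main step is to recover $T$ modulo $p$ from a single value of a symmetric partition function. It starts with the fixed-point argument behind Lucas's theorem. The use of Frobenius powers to pack many variables into one field element is familiar from multivariate cryptography [KS99].

**Lemma 3.7.** *Let $p>90N^3$ be a prime with $p\equiv1\pmod4$, let $n=1+p+\dots+p^{3N-1}$, and let $\nu\in\{1,2,3\}$. From a Hankel instance of order $N$ one can compute, in time polynomial in $p$, elements $a,b,w\in\mathbb K_p$ such that the coordinate of $\Phi^{(\nu)}_n(a,b,w)$ at the basis element $1$ is $T\bmod p$.*

*Proof.* Let $I=\{0,\dots,3N-1\}$. Divide the $n$-element set into blocks of sizes $p^i$, for $i\in I$. Rotating the blocks independently defines a $p$-group. It acts on the pairs $(P,Q)$, or on the sets $P$ if $\nu=3$, and it preserves their weights. Orbits with more than one element have size divisible by $p$, so they contribute $0$ in $\mathbb K_p$. Hence we may restrict the sum to unions of blocks, which we identify with subsets of $I$.

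In $\mathbb K_p$ we have $\theta^p=\theta+1$. So every $A\in\mathbb F_p[X]$ satisfies

$$A(\theta)^{p^i}=A(\theta+i).$$

Take $a=A(\theta)$, $b=B(\theta)$ and $w=W(\theta)$, where $A,B,W\in\mathbb F_p[X]$ have $\deg A,\deg B<3N$ and $\deg W<6N$. Then $\Phi^{(\nu)}_n(a,b,w)=F_\nu(\theta)$ for the following polynomials. First,

$$F_1(X)=\sum_{P,Q\subseteq I}\ \prod_{i\in P}A(X+i)\prod_{j\in Q}B(X+j)\prod_{i\in P,\,j\in Q}W(X+i+j).$$

Second, $F_2$ is the same sum with the extra factor $\prod_{i\in P\setminus Q}W(X+i)$ in each term. Third,

$$F_3(X)=\sum_{P\subseteq I}\ \prod_{i\in P}A(X+i)\prod_{(i,j)\in P\times P}W(X+i+j).$$

In each case

$$\deg F_\nu\le2(3N)^2+(9N^2+3N)\,6N\le90N^3<p.$$

So no reduction modulo $\theta^p-\theta-1$ takes place, and the coordinates of $F_\nu(\theta)$ are the coefficients of $F_\nu$. In particular, its coordinate at $1$ is $F_\nu(0)$.

This number depends only on the values of $A$ and $B$ on $I$ and of $W$ on $\{0,\dots,6N-1\}$. We may prescribe those values freely by interpolation. At the points not listed below, let $A$ and $B$ be $0$ and let $W$ be $1$.

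For $\nu\in\{1,2\}$, set $A(i)=a_i$, $B(2N+j)=b_j$ and $W(2N+s)=w_s$. A nonzero term of $F_\nu(0)$ has $P\subseteq[0,N)$ and $Q\subseteq[2N,3N)$. The extra factor in $F_2$ is then $1$, and $F_\nu(0)=T$.

For $\nu=3$, set $A(i)=a_i$ and $A(2N+j)=b_j$, and let $W(2N+s)$ be a square root of $w_s$. One exists because $p\equiv1\pmod 4$. A nonzero term has $P\subseteq[0,N)\cup[2N,3N)$. Two indices from the same interval have sum below $2N$ or at least $4N$, where $W=1$. A pair $i,\,2N+j$ occurs in both orders and contributes $w_{i+j}$. So again $F_3(0)=T$. ∎

*Proof of Theorem 3.1(c).* Take $G$ from Lemma 3.5. For odd $p$, a value of $Z_G$ in $\mathbb K_p$ gives the value of $\Phi^{(\nu)}_n$ in polynomial time, on dividing by $2^{e(n)}$.

Given $\varphi$ with $m$ clauses, build the instance of Lemma 3.6. Take the first $3m$ primes $p>90N^3$ with $p\equiv5\pmod{12}$. They are $O(N^3)$, by the prime number theorem for arithmetic progressions. For each of them, Lemma 3.7 gives $\#\mathrm{SAT}(\varphi)\bmod p$ from one value of $Z_G$. The product of the primes exceeds $2^{3m}\ge\#\mathrm{SAT}(\varphi)$, so Chinese remaindering gives $\#\mathrm{SAT}(\varphi)$. Each size $n$ used satisfies

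$$m\le\log_2n\le3N\log_2p=O(m\log^3m).$$

The reduction therefore runs in polynomial time, which proves (c1).

The same inequalities give $\log n/(\log\log n)^3=O(m)$. An algorithm as in (c2) would thus decide 3-SAT in time $m^{O(1)}2^{O(cm)}$. For small $c$ this contradicts ETH.

For (c3), note that the pairs $(p,n)$ used depend only on $m$. An integer program for $Z_G$ remains correct over $\mathbb K_p$. Reduce its constants modulo $p$, and reduce its positive exponents modulo $p^p-1$ into the range $1,\dots,p^p-1$. Each step can then be carried out by $p^{O(1)}$ Boolean gates. So programs of length at most $s$ for these $3m$ sizes give Boolean circuits of size $s\cdot m^{O(1)}$ for $\#\mathrm{SAT}$ on $m$ clauses. Both assertions follow. ∎

For the smallest example, neither priors nor splitting is needed.

**Corollary 3.8.** *Statements (c1)–(c3) hold for the model whose only parfactor is $\phi(\mathsf p(X),\mathsf q(Y))$, with table $\phi(x,y)=a^xb^yw^{xy}$.*

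*Proof.* Its partition function is $\Phi^{(1)}_n(a^n,b^n,w)$, so it suffices to extract $n$-th roots in $\mathbb K_p$ for the pairs $(p,n)$ above. The number $\gcd(n,p^p-1)$ divides $\gcd(p^{3N}-1,p^p-1)=p-1$. Also $n\equiv3N\pmod{p-1}$, where $3N$ is a power of $3$ and $3\nmid p-1$. Hence $n$ is invertible modulo $p^p-1$, and an $n$-th root is obtained by one exponentiation. ∎

## 4 Conclusion

For skeletons with priors and arbitrary tables, inference in a number of arithmetic steps independent of the population is possible exactly when there is no crossing. Equivalently, it is possible exactly when the ground treewidth is bounded. For this notion of cost, that answers the question in [SRA] about the role of treewidth in the first-order case.

The lower bounds concern exact computation with the weights as inputs. They do not exclude fast approximation, or shortcuts for particular tables. We leave open whether part (c) holds for every crossing without splitting, whether (c3) extends to programs with division, and whether the factor $(\log\log n)^3$ can be removed.

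## A Regions

*Proof of Lemma 3.2.* Let $\rho$ be the largest arity of a predicate.

(1) Let an $i$-region $R$ touch a $j$-region $R'$. If $i=j$, they are equal. Otherwise suppose that neither contains the other. The set $R\cup R'$ is connected, so it contains a shortest path from $R\setminus R'$ to $R'\setminus R$. The internal vertices of this path lie in $R\cap R'$ and mention both $i$ and $j$. Its first vertex is adjacent to $R'$ but lies outside it, so it does not mention $j$. Likewise its last vertex does not mention $i$. This is a crossing, which is a contradiction.

An atom lies in at most $\rho$ regions, one for each individual in its support. So the tree has depth at most $\rho$.

(2) For the root, the own atoms have empty support and the boundary is empty. Let $R$ be a region, and let $v\in\mathrm{own}(R)\cup\partial R$ mention the anonymous individual $j$. The $j$-region of $v$ touches $R$ and is not a proper subset of $R$. By (1) it contains $R$, so $j\in\mathrm{supp}(R)$.

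(3) Distinct children do not touch, by (1) and maximality. A region is connected, so it is not the union of its children, and it has an own atom $v$. If $R$ is an $i$-region, a permutation fixing $\mathrm{supp}(R)$ pointwise fixes $i$, and it fixes $v$ by (2). So it maps $R$ to itself. For the root this is trivial.

(4) The regions containing an atom of a given factor touch one another, so there is a smallest one if there is any. Suppose it is $R$. The atoms of the factor inside $R$ are own atoms by minimality, and those outside are adjacent to $R$. If there is no such region, all its atoms are own atoms of the root. Finally, an atom of $\partial R'$ cannot lie in another child of $R$, so it lies in $\mathrm{own}(R)\cup\partial R$.

(5) Let $\beta$ be the largest number of ground atoms over the constants and at most $\rho$ anonymous individuals. Supports of regions increase along each branch of the tree. So by (2), the nodes of a branch have at most $\beta$ own atoms in total. By (1), the ends of each edge of $\Gamma$ are own atoms of nodes on a common branch. Hence $\Gamma$ has tree-depth at most $\beta$, and its paths have fewer than $2^\beta$ vertices.

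Represent a region by an atom $v$ and an individual $i$. Since paths are bounded, "$v'$ lies in the $i$-region of $v$" can be written effectively as a first-order formula in $i$ and the arguments of $v$ and $v'$, using only equality and constants. The same then holds for inclusion of regions, children, own atoms, boundaries, supports and the assignment of factors. The first-order theory of equality on infinite sets is decidable, and the truth of each formula depends only on the equality pattern of its arguments. So these relations are computable, and so are the orbits of parts and the numbers $\gamma_o$ in (3). ∎

## B Matching Polynomials

*Proof of Lemma 3.4.* Delete the loops, and let $\lambda_{vv'}$ be the number of edges between $v$ and $v'$. Put $\mu_H(x)=x^{|V(H)|}M_H(-1/x^2)$. Classifying matchings by what they do at a vertex $v$ gives

$$\mu_H=x\,\mu_{H-v}-\sum_{v'\ne v}\lambda_{vv'}\,\mu_{H-v-v'}. \tag{5}$$

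Form the tree whose nodes are the paths of $H$ that start at $u$, viewed as vertex sequences. Join a path $P$ ending at $v$ to each extension $Pv'$ by an edge of weight $\sqrt{\lambda_{vv'}}$. Let $\Lambda$ be the weighted adjacency matrix of this tree, and let $\mathbf e$ be the unit vector at its root.

Let $y_P$ be $\mu_{H-P}$ times the product of the weights on the way from the root to $P$. Apply (5) at the last vertex of $P$, in the graph from which the earlier vertices of $P$ have been deleted. This gives

$$(xI-\Lambda)\,y=\mu_H\,\mathbf e.$$

The matrix $\Lambda$ is real and symmetric. Write $\mathbf e=\sum_{\xi\in\Xi}\mathbf e_\xi$ as a sum of nonzero orthogonal eigenvectors with distinct real eigenvalues $\xi$. The root coordinate of $y/\mu_H$ is

$$\frac{\mu_{H-u}}{\mu_H}=\sum_{\xi\in\Xi}\frac{\|\mathbf e_\xi\|^2}{x-\xi}.$$

So every $\xi\in\Xi$ is a zero of $\mu_H/\mu_{H-u}$.

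For $0\le k<2h$, the vector $\Lambda^k\mathbf e$ is nonzero at depth $k$ and zero at all greater depths. These $2h$ vectors are linearly independent and lie in the span of the $\mathbf e_\xi$. Hence $|\Xi|\ge2h$, and at least $2h-1$ elements of $\Xi$ are nonzero. Finally,

$$\frac{\mu_H(x)}{\mu_{H-u}(x)}=x\,\frac{M_H(-1/x^2)}{M_{H-u}(-1/x^2)},$$

and $x\mapsto-1/x^2$ is at most two-to-one. This gives at least $h$ distinct real zeros. ∎

## C Encoding Formulas

We use the rearrangeability of the Beneš network [Ben65]. It states that every permutation of $\{0,\dots,2^d-1\}$ is a composition $\pi_{2d-2}\circ\dots\circ\pi_0$ of permutations, where each $\pi_\ell$ can change only one binary digit, whose position depends only on $\ell$. The decomposition can be found in polynomial time by recursively two-coloring even cycles. We also express disjunctions by a weight $-1$, as in [VMD14].

*Proof of Lemma 3.6.* Repeat literals if necessary, so that each clause has exactly three. Let $D=2^d$ be the least power of two with $D\ge3m$. We use $L=2dD$ Boolean unknowns $x_{\ell D+k}$, arranged in layers $0\le\ell<2d$ with positions $0\le k<D$.

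In layer $0$, list the $3m$ occurrences of variables so that occurrences of the same variable are consecutive. In the last layer, list them clause by clause. Extend the correspondence between the two lists to a permutation of the positions, and decompose it as above. Fix $x_k=0$ for $3m\le k<D$, and impose the following constraints.

- Consecutive occurrences of the same variable in layer $0$ are equal.
- For $0\le\ell\le2d-2$ and every $k$, the unknowns $x_{\ell D+k}$ and $x_{(\ell+1)D+\pi_\ell(k)}$ are equal. The exception is that they must differ when the second is the place of a negated literal in the last layer.
- In the last layer, at least one of the three unknowns of each clause is $1$.

The solutions correspond bijectively to the satisfying assignments of $\varphi$. Let $r$ be the number of constraints on two unknowns.

The indices in each constraint form a set $k+\Delta$, where $0\le k<L$ and $\Delta$ is one of the shapes

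$$\{0,1\},\qquad\{0,D\},\qquad\{0,D+2^q\},\ \{0,D-2^q\}\quad(0\le q<d),\qquad\{0,1,2\}.$$

Number the shapes $\Delta_0,\dots,\Delta_{J-1}$, where $J=2d+3$. Distinct constraints have distinct index sets. Let $N$ be the least power of $3$ with $N\ge2JL$. Then $3m\le N=O(m\log^2m)$. Define the instance as follows.

- Set $a_i=0$ if $3m\le i<D$ or $i\ge L$, and $a_i=1$ otherwise.
- For $\delta\in\Delta_g$, set $w_{2gL+L-1+\delta}$ to $-1$ if $|\Delta_g|=2$, and to $0$ if $|\Delta_g|=3$. All other $w_s$ are $1$.
- Give the constraint on $k+\Delta_g$ the index $j=2gL+L-1-k$. Set $b_j=1$ for an equality, and $b_j=-1$ for a disequality or a clause. All other $b_j$ are $0$.

In the last expression of (4), the $a_i$ force $x_i=0$ for $3m\le i<D$ and for $i\ge L$. For $i<L$ and the index $j$ of a constraint,

$$i+j=2gL+L-1+(i-k)\in[\,2gL,\ 2gL+2L-2\,].$$

These intervals are disjoint for different $g$. So $w_{i+j}\ne1$ exactly when $i\in k+\Delta_g$.

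The $j$-th factor of (4) is therefore $1+(-1)^{x+x'}$ for an equality, $1-(-1)^{x+x'}$ for a disequality, and $1-0^{x+x'+x''}$ for a clause, where $x,x',x''$ are the unknowns involved. It is $0$ when the constraint fails. Otherwise it is $2$, $2$ or $1$ respectively. All remaining factors are $1$, so $T=2^r\,\#\mathrm{SAT}(\varphi)$. ∎
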